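\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\s}{\mathfrak{s}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Vect}{Vec}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Diff}{Diff}
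\DeclareMathOperator{\GL}{GL}

\title{Universal Approximation by Flows:\\ A Stone--Weierstrass Theorem for Control Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which continuous-time residual networks are universal approximators of diffeomorphisms, without assuming any affine invariance of the architecture. Consider a family of complete smooth vector fields on $\R^n$, $n\ge2$, closed under change of sign. Its flows approximate every orientation-preserving diffeomorphism on compact sets if and only if they attain every orientation-preserving second-order jet at one point and the family has no symmetry. Equivalently, the family can steer two points, generates an infinite-dimensional Lie algebra, and preserves no contact structure, complex structure or volume up to scale. The main step is a Stone--Weierstrass theorem: on any manifold of dimension at least two, a Lie algebra of vector fields is dense exactly when it realizes all $2$-jets and separates points. It follows that a generic pair of vector fields is universal. The criterion also decides universality for Lipschitz architectures with free biases.
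\end{abstract}

\section{Introduction and Problem Formulation}

A deep residual network builds a complicated map by composing many simple ones. In the dynamical systems approach \cite{E,HR}, the layer index becomes time, and the architecture becomes a family of vector fields that may drive an ordinary differential equation. The first question about this model is which families can approximate everything.

Li, Lin and Shen \cite{LLS} proposed to answer this question by conditions on the family, instead of treating one architecture at a time. They showed that a well function, together with a restricted form of affine invariance, is sufficient. Later criteria are sharper, and some are also necessary within their class \cite{CLLS,CT}, but they too rely on a large supply of affine maps.

Classical approximation theory needs no such structure. The Stone--Weierstrass theorem decides whether an arbitrary algebra of functions is dense by inspecting it at one or two points at a time. In this paper we prove a theorem of the same kind for composition.

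\subsection{The Dynamical Systems Model}

The residual iteration $z_{s+1}=z_s+\delta f_s(z_s)$ is the Euler scheme for
\begin{equation}
\dot z(t)=f_t(z(t)),\qquad f_t\in\F,\qquad z(0)=x\in\R^n .
\end{equation}
The set $\F$ is the \emph{control family}. Throughout, its members are locally Lipschitz and complete, and $f\in\F$ implies $-f\in\F$. Completeness means that solutions exist for all time, as they do for globally Lipschitz fields. We call $\F$ \emph{smooth} if its members are $C^\infty$. Writing $\varphi^f_t$ for the flow of $f$, the \emph{attainable set} is the group
\begin{equation}
\A_\F=\{\varphi^{f_k}_{t_k}\circ\dots\circ\varphi^{f_1}_{t_1}\mid k\ge1,\ f_i\in\F,\ t_i\ge0\}.
\end{equation}
The same definitions apply on a manifold.

\subsection{The Problem of Universality}

Attainable maps are invertible and orientation preserving (OP). For uniform approximation, the natural targets are therefore OP diffeomorphisms.

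\begin{definition}[Universality]
A control family on $\R^n$ is \emph{universal} if for every smooth OP diffeomorphism $\psi$ of $\R^n$, every compact $K$ and every $\varepsilon>0$, some $\varphi\in\A_\F$ satisfies $\|\varphi-\psi\|_{C(K)}\le\varepsilon$.
\end{definition}

For $n\ge 2$ this implies the $L^p$ approximation property of \cite{LLS}. Indeed, let $F:\R^n\to\R^m$ be continuous, let $g$ be a Lipschitz terminal map with $F(K)\subset g(\R^n)$, and let $1\le p<\infty$. The construction of \cite{LLS}, applied to the family of all smooth Lipschitz fields, approximates $F$ in $L^p(K)$ by maps $g\circ\psi$ with $\psi$ a smooth OP diffeomorphism. Universality lets us replace $\psi$ by an element of $\A_\F$.

Our problem is to characterize the universal families.

\section{Main Results and Implications}

We first state the results and illustrate them on several architectures. We then compare them with earlier work.

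\subsection{Notation}

\begin{enumerate}
\item Manifolds are smooth, Hausdorff, second countable and without boundary. The spaces $C^\infty(M)$ and $\Vect(M)$ of smooth functions and vector fields carry the $C^\infty$ topology: uniform convergence of all derivatives on compact sets.
\item The bracket is $(\ad X)Y=[X,Y]=DY\,X-DX\,Y$, and $\LL_X$ is the Lie derivative. The Lie algebra generated by $\F$ is $\Lie(\F)$.
\item The $k$-jet $j^kX(x)$ is the Taylor polynomial of $X$ of order $k$ at $x$. A space of fields \emph{realizes all $k$-jets at $x$} if every such polynomial occurs for one of its members.
\item $\Diff_0(M)$ is the group of time-one maps of smooth, compactly supported, time-dependent vector fields. $\GL_n^+$ is the group of real matrices with positive determinant.
\end{enumerate}

\subsection{Approximation Results}

Our criteria use the following notions.

\begin{definition}[Controllability and Symmetry]
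Let $\F$ be a smooth control family on $\R^n$.
\begin{enumerate}
\item $\F$ is \emph{$N$-point controllable} if any $N$-tuple of distinct points is mapped to any other by some $\varphi\in\A_\F$.
\item $\F$ is \emph{$2$-jet controllable} if for every $y\in\R^n$, $A\in\GL_n^+$ and symmetric bilinear $B:\R^n\times\R^n\to\R^n$, some $\varphi\in\A_\F$ has $\varphi(0)=y$, $D\varphi(0)=A$ and $D^2\varphi(0)=B$.
\item A \emph{symmetry} of $\F$ is a diffeomorphism $\gamma\ne\mathrm{id}$ with $\gamma_*f=f$ for each $f\in\F$.
\end{enumerate}
\end{definition}

\begin{definition}[Classical Structures]
We say that $\F$ \emph{preserves a classical structure} if there is a contact structure or a complex structure on $\R^n$ that is preserved by all $\varphi\in\A_\F$, or a smooth volume form $\omega$ such that $\varphi^*\omega$ is a constant multiple of $\omega$ for each $\varphi\in\A_\F$.
\end{definition}

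\begin{theorem}[Characterization of Universal Families]\label{thm:main}
For a smooth control family $\F$ on $\R^n$, $n\ge2$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\F$ is universal.
\item Every smooth OP diffeomorphism is a limit of elements of $\A_\F$ in the $C^\infty$ topology.
\item $\F$ is $2$-jet controllable and has no symmetry.
\item $\F$ is $2$-point controllable, $\Lie(\F)$ is infinite-dimensional, and $\F$ preserves no classical structure.
\end{enumerate}
When they hold, $\F$ is $N$-point controllable for every $N$.
\end{theorem}

Condition (c) reduces universality, apart from symmetries, to the controllability of one finite-dimensional system. Condition (d) lists all the obstructions. The passage from these conditions to approximation on large sets rests on our second theorem.

\begin{theorem}[Stone--Weierstrass Theorem for Vector Fields]\label{thm:SW}
Let $M$ be a manifold of dimension $n\ge2$. A Lie subalgebra $L\subset\Vect(M)$ is dense if and only if
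\begin{enumerate}[(i)]
\item $L$ realizes all $2$-jets at every point, and
\item for any two distinct points, some member of $L$ vanishes at exactly one of them.
\end{enumerate}
\end{theorem}

The order two cannot be lowered: the fields of constant divergence on $\R^n$ satisfy (ii) and realize all $1$-jets. The periodic fields show that (ii) cannot be omitted. Both conditions are verified by computing brackets.

\begin{corollary}[Bracket Test]\label{cor:test}
Let $\F$ be a smooth control family on a manifold $M$ of dimension at least two. If $\Lie(\F)$ satisfies (i) and (ii), then the $C^\infty$ closure of $\A_\F$ contains $\Diff_0(M)$. On $\R^n$ such a family is universal. For real-analytic families on $\R^n$, the test is also necessary.
\end{corollary}

A typical family passes the test, even if it has only two generators.

\begin{corollary}[Generic Pairs]\label{cor:generic}
Let $n\ge2$.
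\begin{enumerate}
\item Among the pairs $(X,Y)$ of smooth fields on $\R^n$ that are bounded with all derivatives, $\{\pm X,\pm Y\}$ is universal for a dense $G_\delta$ set.
\item On a compact $n$-manifold $M$, the pairs that generate a dense Lie algebra form an open dense subset of $\Vect(M)^2$. Each such pair generates a dense subgroup of $\Diff_0(M)$.
\end{enumerate}
\end{corollary}

Nonsmooth activations such as ReLU are covered when the network has a free input or output bias. Let $\F^\infty$ consist of the convolutions $f*\rho$, where $f\in\F$ and $\rho$ is a smooth compactly supported probability density.

\begin{corollary}[Lipschitz Families]\label{cor:lip}
Let $\F$ be a family of globally Lipschitz fields on $\R^n$, $n\ge2$, with $\F=-\F$. Suppose that $\F$ is invariant under $f\mapsto f(\cdot+b)$ for all $b$, or contains the constant fields. Then $\F$ is universal if and only if $\F^\infty$ satisfies (c), or equivalently (d).
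\end{corollary}

For a smooth family, let $L(\F)$ be the closed linear span of the fields $\varphi_*f$ with $\varphi\in\A_\F$ and $f\in\F$. By Lemma~\ref{lem:L}, this is a Lie algebra, and $\F$ is universal when $L(\F)=\Vect(\R^n)$. In the examples we use the fact that $L(\F^\infty)$ contains every smooth field $X$ that is a locally uniform limit of linear combinations of members of $\F$. This holds because convolution turns such limits into $C^\infty$ limits, and $X*\rho\to X$ as $\rho$ concentrates.

\begin{example}[Affine Controls]\label{ex:affine}
Suppose a Lie algebra $L\subset\Vect(\R^n)$ contains all affine fields. Then (ii) holds. At each point, the quadratic Taylor terms of its members form a $\mathfrak{gl}_n$-submodule of the homogeneous quadratic fields. It is classical that there are just two proper nonzero submodules: the divergence-free fields, and the fields $(c\cdot x)x$. Thus (i) asks that neither contain all these terms. These are the two conditions found by Cai and Tai \cite{CT}. In particular, $L$ is dense if it also contains a field $x_1^2a$ with $a\in\R^n$ and $a_1\ne0$.
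\end{example}

\begin{example}[Well Functions]
Assume the hypotheses of \cite{LLS}: $\F$ is restricted affine invariant and its closed convex hull contains a well function. For all $p,q$, the closed span of $\F$ then contains the fields $h(ax_p+b)e_q$ with $0\le a\le1$ and $b\in\R$, for some $h\not\equiv0$ that vanishes on an interval. After mollifying, we may take $h$ smooth. It is not a polynomial, so differentiation at $a=0$ yields $x_p^ke_q$ for all $k$. By Example~\ref{ex:affine}, these hypotheses imply uniform universality for $n\ge2$.
\end{example}

\begin{example}[Frozen Weights]
Fix invertible $n\times n$ matrices $V,W$, $n\ge2$, and let $\sigma$ be ReLU, $\tanh$ or the sigmoid. Train only the biases and a sign:
\[
\F=\{z\mapsto\pm V\sigma(Wz+b)\mid b\in\R^n\}.
\]
Put $A=WV$. We claim that \emph{$\F$ is universal if and only if $A$ has a nonzero diagonal entry and the directed graph of its nonzero entries is strongly connected.}

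In the variable $y=Wz$ the fields are $\pm A\sigma(y+b)$. If the diagonal is zero, they preserve volume. If the graph is not strongly connected, a proper subset of the coordinates evolves independently of the others. Either property excludes universality.

Conversely, let the graph be strongly connected, with $A_{11}\neq0$, and let $a^j$ be the columns of $A$. Differences of translates of $\sigma$ span a dense subspace of $C(\R)$. So $L(\F^\infty)$ contains $a^j$, $y_ja^j$ and $y_j^2a^j$. By Example~\ref{ex:affine}, it suffices to show that the Lie algebra $\mathfrak h$ generated by the matrices $a^je_j^\top$ is $\mathfrak{gl}_n$.

A nonzero $\mathfrak h$-invariant subspace contains some $a^j$, hence all of them, so $\mathfrak h$ is irreducible. Choose a basis in which the projection $a^1e_1^\top/A_{11}$ is the matrix unit $E_{11}$. Decomposing $\mathfrak h$ under $\ad E_{11}$ shows that $ue_1^\top\in\mathfrak h$ for every $u\in\mathfrak he_1$. The identity $[B,ue_1^\top]e_1=Bu-B_{11}u$ then shows that $\mathfrak he_1$ is invariant, so it equals $\R^n$. Thus $\mathfrak h$ contains every $E_{i1}$. The transposed argument gives every $E_{1j}$, and these matrices generate $\mathfrak{gl}_n$.
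\end{example}

\begin{remark}
For $L^p$ approximation our criterion is sufficient but not necessary, since a family can fix a point and still be dense in $L^p$. We do not treat families that are not closed under change of sign, or nonsmooth families outside Corollary~\ref{cor:lip}.
\end{remark}

\subsection{Approximation Theory of Deep Networks}

After \cite{LLS}, universal approximation was established for further classes of continuous-time networks in \cite{TG,RZ,DC}. Cheng, Li, Lin and Shen \cite{CLLS} showed that an affine invariant family interpolates arbitrary finite data, and approximates in $L^p$, as soon as it contains a nonlinear field. They also showed that, for general families, interpolation does not imply approximation. For smooth families, Theorem~\ref{thm:main} accounts for this failure completely: one that interpolates and is not universal must preserve a classical structure.

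The closest characterization that we know is that of Cai and Tai \cite{CT}. It concerns families formed by all affine fields and one nonlinear field, which may be only locally Lipschitz. Their proof uses the affine controls to isolate quadratic Taylor terms and then generates all polynomial fields. That route is closed for a general family, which has no rescalings with which to extract a Taylor term. Theorem~\ref{thm:SW} shows that second-order information at each point is nevertheless enough.

\subsection{Control Theory and Lie Algebras of Vector Fields}

Generic controllability of finitely many points is known \cite{AS1,CLT}. To approximate diffeomorphisms, Agrachev and Sarychev \cite{AS2} assume a strong approximation property of the Lie algebra. They verify it for particular systems on Euclidean spaces, tori and the $2$-sphere. Density in $\Vect(M)$ implies that property, so Theorem~\ref{thm:SW} derives it from pointwise rank conditions on any manifold. Agrachev and Caponigro \cite{AC} obtain controllability on $\Diff_0(M)$ when the fields may be multiplied by arbitrary smooth functions. In our setting such multipliers must be produced from brackets.

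Finding a module over functions inside a Lie algebra is a familiar strategy in Anders\'en--Lempert theory, where it is carried out with special pairs of fields \cite{KK}. We use instead an identity that holds for all fields. Identities of this kind are due to Razmyslov, who used them to recover a variety from its Lie algebra of vector fields \cite{Raz}. Proposition~\ref{prop:mult} and the method of absorbing traces belong to his theory. We include a proof of the form we need. Our contribution is to bring this tool to the density problem and to deduce the results above. The list of obstructions in (d) comes from Cartan's classification.

\section{Preliminaries}

\subsection{Background Results}

We use four results from the literature. The last two are not needed for Theorem~\ref{thm:SW} or for the sufficiency of (c).

\begin{theorem}[Nachbin \cite{Nac}]\label{thm:nachbin}
Let $R\subset C^\infty(M)$ be a subalgebra that contains the constants and separates points. If each nonzero tangent vector $v$ has $dh(v)\ne0$ for some $h\in R$, then $R$ is dense.
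\end{theorem}

\begin{theorem}[Formanek \cite{For}, Razmyslov \cite{Raz73}]\label{thm:central}
For each $n$ there is a multilinear polynomial in noncommuting variables, without constant term, whose values on real $n\times n$ matrices are all scalar matrices and are not all zero.
\end{theorem}

Let $W_n$ be the Lie algebra of formal power series vector fields at $0\in\R^n$. A subspace is \emph{closed} if it contains every series that it matches to every finite order. A closed subalgebra is \emph{primitive} if its values at $0$ span $\R^n$ and its members vanishing at $0$ form a maximal proper subalgebra.

\begin{theorem}[Cartan \cite{Car}; see \cite{GS,SS} and, over $\R$, \cite{MT,Shn}]\label{thm:cartan}
An infinite-dimensional primitive subalgebra of $W_n$ is either $W_n$ itself or, after a formal change of coordinates, is contained in one of the following:
\begin{enumerate}
\item the fields preserving the standard contact structure, with $n$ odd;
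\item the fields preserving the standard complex structure, with $n$ even;
\item the fields of constant divergence.
\end{enumerate}
\end{theorem}

The symplectic and conformally symplectic algebras fall under the third case.

\begin{theorem}[Eliashberg; see \cite{MS,Mul}]\label{thm:contact}
If contact diffeomorphisms converge uniformly on compact sets to a smooth diffeomorphism, then the limit preserves the contact structure.
\end{theorem}

\subsection{The Lie Algebra of a Control Family}

\begin{lemma}\label{lem:L}
For a smooth control family on $M$, the space $L(\F)$ is an $\A_\F$-invariant Lie algebra containing $\Lie(\F)$. If $L(\F)=\Vect(M)$, then the $C^\infty$ closure of $\A_\F$ contains $\Diff_0(M)$. When $M=\R^n$, it then contains all smooth OP diffeomorphisms.
\end{lemma}

\begin{proof}
Invariance is clear. Call the fields $\varphi_*f$ generators. The flow of a generator $X$ lies in $\A_\F$. So for $Y\in L(\F)$, the derivative $[X,Y]=\frac{d}{dt}\big|_{0}(\varphi_t^X)^*Y$ lies in $L(\F)$. Linearity and continuity extend this to all $X\in L(\F)$.

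Now let $L(\F)=\Vect(M)$. Freezing time on short intervals approximates any element of $\Diff_0(M)$ by compositions of flows of compactly supported autonomous fields. Each such field is a limit of linear combinations of generators. On a given compact set and time interval, the flows of these combinations eventually exist, and they converge. The Lie--Trotter product formula approximates those flows by elements of $\A_\F$. Each approximation also holds for derivatives, since the $r$-jet of a flow solves the prolonged equation, to which the same arguments apply.

Finally, an OP diffeomorphism $\psi$ of $\R^n$ is smoothly isotopic to the identity, by a translation, the maps $(\psi(tx)-\psi(0))/t$, and a path in $\GL_n^+$. Cutting off the velocity field of this isotopy shows that $\psi$ agrees on any compact set with an element of $\Diff_0(\R^n)$.
\end{proof}

\subsection{Orbits and Invariant Sections}

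Let $\F$ be a smooth family on $\R^n$, and write $G=\A_\F$ and $L=L(\F)$. Diffeomorphisms act on several manifolds $E$ lying over $\R^n$, such as spaces of tuples of points, jets, tangent subspaces or tensors. In each case a field $X$ lifts to a field $X^E$, whose value at a point depends linearly on finitely many derivatives of $X$. Sussmann's orbit theorem \cite{Sus} says that the orbit of $e\in E$ is a connected immersed submanifold, with tangent space spanned by the lifted generators. Thus
\begin{equation}\label{eq:orbit}
T_e(Ge)=\{X^E(e)\mid X\in L\}.
\end{equation}
If $\F$ is analytic, $L$ may be replaced here by $\Lie(\F)$, by Nagano's theorem \cite{Nag}.

Take $E$ to be the connected manifold of triples $(y,A,B)$ in the definition of $2$-jet controllability. The lift identifies its tangent space with the $2$-jets of fields at $y$. So \eqref{eq:orbit} gives
\begin{equation}\label{eq:jets}
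\F\text{ is $2$-jet controllable}\iff L\text{ realizes all $2$-jets at every point}.
\end{equation}

\begin{lemma}\label{lem:section}
Suppose $G$ is transitive on $\R^n$. Let $\pi:E\to\R^n$ be the equivariant projection, and let $\pi(e)=x$. If $X^E(e)=0$ for every $X\in L$ with $X(x)=0$, then $Ge$ is the graph of a smooth $G$-invariant section of $\pi$.
\end{lemma}

\begin{proof}
By \eqref{eq:orbit}, $\pi:Ge\to\R^n$ is a local diffeomorphism at $e$, hence everywhere. Choose generators $X_1,\dots,X_n$ independent at $x$, and put $g_t=\varphi^{X_1}_{t_1}\circ\dots\circ\varphi^{X_n}_{t_n}\in G$. For a small open cube $U$, the map $t\mapsto g_t(x)$ parametrizes a neighborhood of $x$. Its preimage in $Ge$ is the disjoint union of the sheets $\{g_te'\mid t\in U\}$, with $e'\in Ge\cap\pi^{-1}(x)$. So $\pi$ is a connected covering of $\R^n$, and therefore a diffeomorphism.
\end{proof}

\section{Proof of Main Results}

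The mechanism is easiest to see in one dimension. For fields on the line, direct computation gives
\begin{equation}\label{eq:wronskian}
\sum_{\tau\in S_3}\sgn(\tau)\,[X_{\tau(1)},[X_{\tau(2)},[X_{\tau(3)},Y]]]=-2\,\mathrm{Wr}(X_1,X_2,X_3)\,Y,
\end{equation}
where $\mathrm{Wr}$ is the Wronskian. All derivatives of $Y$ cancel. A Lie algebra of fields on the line is therefore a module over the algebra of functions generated by its Wronskians, and Theorem~\ref{thm:nachbin} can be applied to that algebra. We first find a substitute for \eqref{eq:wronskian} in dimension $n$.

\subsection{Multiplication from Brackets}

For a polynomial $p$ in noncommuting variables and a tuple $X=(X_1,\dots,X_m)$ of fields, write $p[X]=p(\ad X_1,\dots,\ad X_m)$.

\begin{proposition}\label{prop:mult}
For each $n$ there is a polynomial $C$ without constant term with the following properties. For every tuple $X$ of smooth fields on an $n$-manifold, there is a smooth function $w_X$ such that
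\[
C[X]Y=w_XY\qquad\text{for all smooth fields }Y.
\]
Moreover, $w_X(0)\neq0$ for some tuple $X$ on $\R^n$.
\end{proposition}

Let $\s$ be the Lie algebra of projective fields $a+Bx+(c\cdot x)x$ on $\R^n$. It is isomorphic to $\mathfrak{sl}_{n+1}(\R)$ and has dimension $N=n^2+2n$. Let $\T=\R\langle\xi_1,\dots,\xi_N\rangle$ be the free associative algebra. A matrix $g\in\GL_N$ acts on $N$-tuples by $(g\xi)_i=\sum_jg_{ij}\xi_j$.

\begin{lemma}\label{lem:P}
There exist $k\ge1$ and $P\in\T$ such that
\begin{equation}\label{eq:semi}
P(g\xi)=(\det g)^kP(\xi)\qquad\text{for all }g\in\GL_N,
\end{equation}
and $P[e]$ acts on $\s$ as a nonzero scalar for some basis $e$ of $\s$.
\end{lemma}

\begin{proof}
In this proof all operators act on $\s$, which we identify with $\mathfrak{sl}_{n+1}(\R)$. Let $\kappa(a,b)=\tr(\ad a\ad b)$. Choose $e$ orthonormal for the inner product $\kappa(a,b^\top)$. Then $(e_i^\top)$ is the $\kappa$-dual basis, and $\ad(e_i^\top)$ is the adjoint of $\ad e_i$.

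Let $\mathcal B$ be the algebra of maps $\s^N\to\End(\s)$ of the form $X\mapsto p[X]$, $p\in\T$. Let $\Gamma(X)$ be the matrix $(\kappa(X_i,X_j))$, and let $\mathcal R$ be the unital algebra of functions on $\s^N$ generated by its entries. Set
\[
\mathcal J=\{p\in\T\mid r\,p[\cdot]\in\mathcal B\text{ for all }r\in\mathcal R\}.
\]
This is an ideal. It is stable under $\GL_N$, and hence graded.

\emph{Step 1: some $p\in\mathcal J$ has $p[e]\ne0$.} Put $d=N^2$ and consider the Capelli polynomial
\[
c(y;z)=\sum_{\tau\in S_d}\sgn(\tau)\,z_0y_{\tau(1)}z_1y_{\tau(2)}\cdots y_{\tau(d)}z_d .
\]
It is alternating in $y_1,\dots,y_d$, and $\dim\End(\s)=d$. Left multiplication by $a$ on $\End(\s)$ has trace $N\tr a$. Therefore, for arguments in $\End(\s)$,
\[
\sum_{l=1}^dc(y_1,\dots,ay_l,\dots,y_d;z)=N(\tr a)\,c(y;z).
\]
Taking $a=\ad X_i\ad X_j$ shows that the span of the values of $c$ on $\mathcal B$ is an $\mathcal R$-module. Hence all values of $c$ on $\T$ belong to $\mathcal J$.

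The polynomial $c$ does not vanish on $\End(\s)$. To see this, let $y_l=E_{i_lj_l}$ list the matrix units, and take $z_0=E_{1i_1}$, $z_l=E_{j_li_{l+1}}$ for $0<l<d$, and $z_d=E_{j_d1}$. Only $\tau=\mathrm{id}$ contributes. Since the adjoint representation is absolutely irreducible, Burnside's theorem shows that each element of $\End(\s)$ has the form $q[e]$. This proves Step 1.

\emph{Step 2: an invariant element of $\mathcal B$.} Choose a degree $m\ge1$ in which $\mathcal J$ contains some $p$ with $p[e]\neq0$. Make the monomials of each degree orthonormal. In degree $m$ the group acts by the matrices $g^{\otimes m}$, a set closed under transposition. So orthogonal complements of invariant subspaces are invariant. In particular, the orthogonal projection $\Pi=(\Pi_{IJ})$ onto the degree $m$ part $\mathcal J_m$ commutes with every $g^{\otimes m}$.

Let $X^\#=\adj(\Gamma(X))X$, where $\adj$ denotes the adjugate, and define
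\[
Q(X)=\sum_{I,J}\Pi_{IJ}\,\ad X_{i_1}\cdots\ad X_{i_m}\,\ad X^\#_{j_m}\cdots\ad X^\#_{j_1}.
\]
Each column of $\Pi$ lies in $\mathcal J$, and $\adj\Gamma$ has entries in $\mathcal R$. Thus $Q\in\mathcal B$. From $\Gamma(gX)=g\Gamma(X)g^\top$ we get $(gX)^\#=(\det g)^2g^{-\top}X^\#$, and so
\[
Q(gX)=(\det g)^{2m}Q(X).
\]
Also $e_i^\#=\det\Gamma(e)\,e_i^\top$. If $(p_\alpha)$ is an orthonormal basis of $\mathcal J_m$, this gives
\[
Q(e)=(\det\Gamma(e))^m\sum_\alpha p_\alpha[e]\,p_\alpha[e]^*\ne0 .
\]

\emph{Step 3: lifting to $\T$.} Put $k=2m$. The map $Q$ is homogeneous of degree $kN$. Write $Q=P[\cdot]$, with $P$ homogeneous of that degree and orthogonal to the kernel of the evaluation map $\T\to\mathcal B$. The difference of the two sides of \eqref{eq:semi} lies in this kernel and in its orthogonal complement, so it vanishes.

An inner automorphism $h$ of $\s$ has determinant one. Hence $hP[e]h^{-1}=P[he]=P[e]$, and Schur's lemma shows that $P[e]$ is scalar.
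\end{proof}

The number $N=n+n^2+n$ is exactly what makes the derivatives of $Y$ cancel, even when the fields are no longer projective.

\begin{lemma}\label{lem:order}
For any smooth fields $X_1,\dots,X_N,Y$ on an $n$-manifold, the value of $P[X]Y$ at a point $x$ depends on $Y$ only through $Y(x)$. Thus $P[X]$ is a smooth field of endomorphisms of the tangent spaces.
\end{lemma}

\begin{proof}
For $j\ge0$ let $V_j$ be the space of fields whose $j$-jet at $x$ vanishes. For $j<0$ let $V_j$ be the space of all fields. Then $[V_i,V_j]\subset V_{i+j}$.

The spaces $V_0$ and $V_1$ have codimensions $n$ and $n+n^2$. So for some $g\in\GL_N$, the tuple $gX$ has $n$ members in $V_1$ and $n^2$ further members in $V_0$. Its remaining $n$ members lie in $V_{-1}$. By \eqref{eq:semi} for diagonal matrices, each monomial of $P$ contains each variable exactly $k$ times. Hence $P[gX]$ maps $V_0$ into $V_{kn-kn}=V_0$. The same holds for $P[X]=(\det g)^{-k}P[gX]$.
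\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
Let $S\subset\End(\R^n)$ be the span of the values $P[X](0)$ over all tuples $X$ on $\R^n$. It contains the identity, by Lemma~\ref{lem:P} and because $\s$ contains the constant fields. Linear changes of coordinates show that $S$ is invariant under conjugation. So $S$ is either the scalars or all of $\End(\R^n)$.

In the first case take $C=P$. The operator $P[X]$ is local and independent of coordinates, so it is scalar at every point of every $n$-manifold. In the second case take
\[
C=z\bigl(P(\xi^{(1)}),\dots,P(\xi^{(r)})\bigr),
\]
where $z$ is given by Theorem~\ref{thm:central} and the $\xi^{(i)}$ are disjoint sets of variables. By Lemma~\ref{lem:order}, $C[X]$ is pointwise scalar. Since $z$ is multilinear and the values $P[X](0)$ span all matrices, $C[X](0)$ is nonzero for some $X$.
\end{proof}

\subsection{Density of Lie Algebras and the Proof of Theorem~\ref{thm:SW}}

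We need the classical fact that quadratic fields generate those of higher degree.

\begin{lemma}\label{lem:alljets}
Let $n\ge2$. A Lie algebra of fields that realizes all $2$-jets at a point realizes all jets of every order there.
\end{lemma}

\begin{proof}
Use coordinates centered at the point. Let $H_d$ be the space of homogeneous fields of degree $d$ that occur as $d$-jets of members of the algebra. Then $[H_2,H_d]\subset H_{d+1}$. It suffices to show that each $H_d$ contains all homogeneous fields of degree $d$, which is given for $d\le2$.

Assume this for some $d\ge2$, and let $Z=\sum_l x_l\partial_l$. For $i\ne j$ and $|\beta|=d$,
\[
[x_iZ,\,x^\beta\partial_j]=(d-1)x_ix^\beta\partial_j,\qquad
[x_j^2\partial_i,\,x_ix_j^{d-1}\partial_j]=x_j^{d+1}\partial_j-2x_ix_j^d\partial_i .
\]
The first identity gives every monomial field of degree $d+1$ except the fields $x_j^{d+1}\partial_j$. The second then gives these.
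\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SW}]
A dense subspace maps onto the $2$-jets at $x$, and onto $T_xM\oplus T_yM$ for $x\ne y$. So the conditions are necessary.

Assume (i) and (ii), and define
\[
R=\{h\in C^\infty(M)\mid hY\in L\text{ for all }Y\in L\}.
\]
This is an algebra containing the constants. By Proposition~\ref{prop:mult}, it contains $w_X$ for every tuple $X$ from $L$. The identity $(Zh)Y=[Z,hY]-h[Z,Y]$ shows that $Zh\in R$ whenever $h\in R$ and $Z\in L$. We check the remaining hypotheses of Theorem~\ref{thm:nachbin}.

Take a tuple $X$ on $\R^n$ with $w_X(0)\ne0$, and cut it off outside a ball. Then $w_X$ is nonzero and compactly supported, so $dw_X\ne0$ somewhere. Given $0\neq v\in T_xM$, transport the germ of $X$ at that point by a suitable chart. We obtain a tuple $X'$ near $x$ with $dw_{X'}(v)\neq0$. This number depends only on a finite jet of $X'$ at $x$. By Lemma~\ref{lem:alljets}, we may replace $X'$ by a tuple from $L$. Thus some $h\in R$ has $dh(v)\neq0$.

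Given two distinct points, use (ii) to label them $x,y$ so that some $Z\in L$ has $Z(x)\ne0$ and $Z(y)=0$. Choose $h\in R$ with $dh(Z(x))\ne0$. Then $Zh\in R$ is nonzero at $x$ and zero at $y$.

So $R$ is dense in $C^\infty(M)$. By (i) and a partition of unity, any compactly supported field is a finite sum $\sum h_iY_i$ with $h_i\in C^\infty(M)$ and $Y_i\in L$. Approximating each $h_i$ from $R$ places this field in the closure of $L$. Compactly supported fields are dense, so $L$ is dense.
\end{proof}

\subsection{Universal Families and the Proof of Theorem~\ref{thm:main}}

Write $G=\A_\F$ and $L=L(\F)$. Clearly (b) implies (a). We prove the three implications that close the cycle.

\begin{proof}[Proof that (c) implies (b)]
By \eqref{eq:jets}, $L$ satisfies (i). Suppose (ii) fails at $x\ne y$. Then a member of $L$ vanishes at $x$ exactly when it vanishes at $y$. Apply Lemma~\ref{lem:section} to $(x,y)\in\R^n\times\R^n$, with the diagonal action. It gives a smooth map $\gamma$ that commutes with $G$ and has $\gamma(x)=y$. Exchanging $x$ and $y$ gives such a map $\gamma'$ with $\gamma'(y)=x$.

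Both compositions of $\gamma$ and $\gamma'$ have a fixed point and commute with the transitive group $G$. So both are the identity, and $\gamma$ is a symmetry, contrary to (c). Hence (ii) holds. Since $L$ is closed, Theorem~\ref{thm:SW} gives $L=\Vect(\R^n)$, and Lemma~\ref{lem:L} gives (b).
\end{proof}

\begin{proof}[Proof that (a) implies (d) and $N$-point controllability]
Fix $N\ge1$, and let $E$ be the connected manifold of $N$-tuples of distinct points. OP diffeomorphisms act transitively on $E$, so every $G$-orbit is dense. The dimension of the space $D_e$ in \eqref{eq:orbit} is $G$-invariant and lower semicontinuous. It is therefore constant, and $D$ is tangent to a smooth $G$-invariant foliation.

Let $\psi$ be a smooth OP diffeomorphism, and let $\varphi_k\in G$ converge to it locally uniformly. Take a short curve in $E$ tangent to $D$. For large $k$, its images under $\varphi_k$ lie in one foliation chart and have constant transverse coordinates. The same then holds for its image under $\psi$. So $\psi$ preserves $D$.

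The OP diffeomorphisms fixing $e=(x_1,\dots,x_N)$ act on $\bigoplus_i T_{x_i}\R^n$ through all of $(\GL_n^+)^N$. Hence $D_e$ is a sum of some of these summands. None is missing, because $G$ fixes no point. All orbits are therefore open, and $\F$ is $N$-point controllable.

If $\Lie(\F)$ were finite-dimensional, it would be invariant under each $(\varphi^f_t)^*$, which acts on it as $\exp(t\ad f)$. It would then equal $L$, and \eqref{eq:orbit} would contradict $N$-point controllability for large $N$.

It remains to show that each classical structure passes from the $\varphi_k$ to $\psi$. This suffices, since none is preserved by all OP diffeomorphisms. For contact structures this is Theorem~\ref{thm:contact}. For complex structures it is Weierstrass's theorem on limits of holomorphic maps. Finally, suppose $\varphi_k^*\omega=c_k\omega$. Given $u\in C_c(\R^n)$, take an open ball $B$ with $\operatorname{supp}u\subset\psi(B)$. By degree theory, $\operatorname{supp}u\subset\varphi_k(B)$ for large $k$. So
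\[
\int(u\circ\psi)\,\omega=\lim_k\int_B(u\circ\varphi_k)\,\omega=\lim_kc_k^{-1}\int u\,\omega ,
\]
and $\psi$ preserves $\omega$ up to a constant factor.
\end{proof}

\begin{proof}[Proof that (d) implies (c)]
If a symmetry sent $x$ to $y\ne x$, every element of $G$ fixing $x$ would fix $y$. This contradicts $2$-point controllability, so there is no symmetry.

Let $\widehat L\subset W_n$ be the closure of the algebra of Taylor series at $0$ of members of $L$. By \eqref{eq:jets} and the transitivity of $G$, it suffices to prove $\widehat L=W_n$. The values of $\widehat L$ at $0$ span $\R^n$, by \eqref{eq:orbit}.

\emph{Step 1: $\widehat L$ is infinite-dimensional.} Otherwise there is $k$ such that, for $X\in L$, the equality $j^kX(0)=0$ implies $j^{k+1}X(0)=0$. By transitivity this holds at every point, and the space of $k$-jets of $L$ has constant dimension. Near any point choose $X_1,\dots,X_d\in L$ whose $k$-jets form a basis of that space. For $X\in L$ we then have
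\[
j^{k+1}X=\sum_i a_i\,j^{k+1}X_i
\]
with smooth functions $a_i$. Differentiating the components of order at most $k$ gives $\sum_i da_i\otimes j^kX_i=0$. So the $a_i$ are locally constant, and the zero set of $j^kX$ is open as well as closed. Thus $X$ is determined by $j^kX(0)$. This contradicts the infinite dimension of $\Lie(\F)\subset L$.

\emph{Step 2: $\widehat L$ is primitive.} We first record a formula. Let $D$ be a $G$-invariant distribution, and let $\theta$ be a local $1$-form vanishing on $D$. For $X\in L$, the form $\LL_X\theta$ also vanishes on $D$. The identity $d\theta(X,Y)=(\LL_X\theta)(Y)-(\LL_Y\theta)(X)+\theta([X,Y])$ therefore gives
\begin{equation}\label{eq:levi}
d\theta(X,Y)(0)=\theta([X,Y])(0)\qquad\text{if }X,Y\in L\text{ and }X(0),Y(0)\in D_0 .
\end{equation}

Suppose $\widehat L$ is not primitive. An intermediate subalgebra has the form $\{X\in\widehat L\mid X(0)\in D_0\}$, with $0<\dim D_0<n$. If $X\in L$ vanishes at $0$, then $[X,Y](0)=-DX(0)Y(0)$, so $DX(0)$ preserves $D_0$. Lemma~\ref{lem:section} extends $D_0$ to an invariant distribution $D$. The right side of \eqref{eq:levi} vanishes, so $D$ is involutive at $0$, and hence everywhere. The group $G$ permutes its leaves. It cannot send two points of one leaf to different leaves, which contradicts $2$-point controllability.

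\emph{Step 3: excluding the three cases of Theorem~\ref{thm:cartan}.} In each case we turn the formal structure into a smooth one. We use the following observation: a formal tensor field $T$ with $T(0)=0$ and $\LL_XT=0$ for all $X\in L$ is zero. Indeed, its lowest homogeneous part would have positive degree and be annihilated by every constant field.

Suppose $\widehat L$ preserves the kernel of a formal contact form $\alpha$. Lemma~\ref{lem:section} extends $D_0=\ker\alpha(0)$ to an invariant hyperplane field. Write it locally as $\ker\theta$, with $\theta(0)=\alpha(0)$. Formula \eqref{eq:levi} holds for both $\theta$ and $\alpha$, so $d\theta$ is nondegenerate on $D_0$. By transitivity, the hyperplane field is a contact structure.

Suppose $\widehat L$ preserves a formal complex structure $J$. Lemma~\ref{lem:section} extends $J(0)$ to an invariant almost complex structure $\widetilde J$. By the observation, its Taylor series is $J$. Its Nijenhuis tensor therefore vanishes at $0$, and hence everywhere. By the Newlander--Nirenberg theorem, $\widetilde J$ is a complex structure.

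In the last case there is a formal series $u$ such that $\dv X+Xu$ is constant for each $X\in\widehat L$. The formal $1$-form $\beta=du$ then satisfies
\begin{equation}\label{eq:conn}
\LL_X\beta+d(\dv X)=0 .
\end{equation}
This is the infinitesimal form of invariance under $\beta\mapsto\varphi^*\beta+d\log\det D\varphi$, which comes from a fiberwise affine action on $T^*\R^n$. Lemma~\ref{lem:section} extends $\beta(0)$ to a smooth $1$-form $\widetilde\beta$ invariant under this action. It satisfies \eqref{eq:conn} for all $X\in L$. The observation, applied to $\widetilde\beta-\beta$, shows that its Taylor series is $\beta$. So the $G$-invariant $2$-form $d\widetilde\beta$ vanishes at $0$, and hence everywhere. Write $\widetilde\beta=d\widetilde u$. By \eqref{eq:conn}, each $X\in L$ has constant divergence with respect to $e^{\widetilde u}dx$. Thus $G$ preserves this volume form up to constant factors.

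All three cases contradict (d), so $\widehat L=W_n$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Sufficiency follows from Theorem~\ref{thm:SW} and Lemma~\ref{lem:L}. Conversely, a universal analytic family is $2$-jet and $2$-point controllable by Theorem~\ref{thm:main}. The analytic form of \eqref{eq:orbit} then gives (i) and (ii) for $\Lie(\F)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
For $x\ne y$, say that $(X,Y)$ is \emph{good at $(x,y)$} if $\Lie(X,Y)$ realizes all pairs of $2$-jets at $x$ and $y$. Being good on a compact set of such $(x,y)$ is an open condition. So the pairs that are good everywhere form a $G_\delta$ set. By Theorem~\ref{thm:SW}, they are exactly the pairs with dense Lie algebra.

We prove density by transversality, as is customary for finite ensembles \cite{AS1}. Let $d$ be the dimension of the space of pairs of $2$-jets, and put $m=d+2n$. Consider the $(3m+2)$-jets of $(X,Y)$ at two distinct points. For $c\in\{0,1,2\}$, let $O_c$ be the open set where $Z=X+cY$ is nonzero at both points. Map $O_c$ to the $d\times m$ matrix whose columns are the pairs of $2$-jets of
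\[
(\ad Z)^{3l}Y,\qquad l=1,\dots,m .
\]
This map is a submersion. Indeed, with $Z$ held fixed, and in coordinates where $Z=\partial_1$ near each point, the entries are distinct partial derivatives of $Y$.

The matrices of rank less than $d$ form finitely many submanifolds of codimension at least $m-d+1>2n$. By the multijet transversality theorem \cite[Theorem II.4.13]{GG}, a residual, hence dense, set of pairs in the Whitney topology avoids their preimages. We may also require that $X$ and $Y$ have no common zero, a condition of codimension $2n>n$. Then at most one value of $c$ makes $Z$ vanish at a given point, so the jets at any two points lie in some $O_c$. Such pairs are good everywhere. With Corollary~\ref{cor:test}, this proves all assertions except openness.

Let $M$ be compact and let $(X,Y)$ be good everywhere. Finitely many brackets span the $2$-jets at every point, and they continue to do so for nearby pairs. A combination of them with uniformly bounded coefficients vanishes at any prescribed $x$ and has the identity as its derivative there. So there is $\delta>0$, uniform over $x$ and over nearby pairs, such that this combination has no other zero within distance $\delta$ of $x$. This gives (ii) for points at distance less than $\delta$. The remaining pairs of points form a compact set, on which goodness persists. Theorem~\ref{thm:SW} now applies to all nearby pairs.
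\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
If $\F$ contains the constant fields, conjugation by translations shows that adjoining all translates of its members does not change $\A_\F$. So we may assume that $\F$ is translation invariant. Then $\F$ and $\F^\infty$ have the same closed convex hull under locally uniform convergence. Adjoining Lipschitz fields from this hull does not change the closure of the attainable set \cite[Section 3.3]{LLS}. Hence $\F$ is universal exactly when $\F^\infty$ is, and Theorem~\ref{thm:main} applies to $\F^\infty$.
\end{proof}

\end{document}
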